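# Query and exchange lower bounds for the min-max partitioning problem with matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider partitioning a weighted matroid of rank $r$ into $m$ independent sets so that the heaviest set is as light as possible. When the matroid is given by an independence oracle, the ratio $1+\varepsilon$ requires $m^{\Omega(1/\varepsilon)}$ queries for every $m\ge2$ and small $\varepsilon$. In this model there is therefore no efficient polynomial-time approximation scheme, and no fully polynomial one even for $m=2$. For every fixed $t$ we also construct a linear matroid and a partition of nearly $m$ times the optimal value that no exchange of at most $t$ elements per subset improves. Both bounds have counterparts for the max-min objective. Finally, the algorithm of Wu and Yao has worst ratio exactly $m$ when the rank is unrestricted and ties are broken unfavourably.

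**Key words:** Matroid, Matroid partition, Worst ratio, Query complexity, Local search

## INTRODUCTION

Let $M$ be a matroid of rank $r$ on a set $E$ of $n$ weighted elements. A partition $P=(I_1,\dots,I_m)$ of $E$ is feasible if every $I_i$ is independent. The min-max partitioning problem with matroid constraint (MMP) asks for a feasible partition minimizing $F(P)=\max_i w(I_i)$. We denote the optimal value by $C^*$. Every feasible partition satisfies $F(P)\le mC^*$.

Wu and Yao (2008) gave an approximation algorithm for MMP, called Algorithm A. It builds a partition by a modified Edmonds algorithm (MEPA) and then applies single-element exchanges (EXA). They proved that its value $C^{\rm A}$ satisfies

$$\frac{C^{\rm A}}{C^*}\le\max\left\{2-\frac1m,\ \frac{rm}{r+m-1},\ \frac m2\right\},\tag{1}$$

and they proposed the max-min objective for further study. The best published ratio known to us is $2-1/m$ (Bérczi *et al*., 2026). It rests on an exchange theorem of Akrami *et al*. (2025), which may move many elements at once. Over fields of characteristic zero, Oki and Schwarcz (2025) balance bases by sequences of single exchanges, which need not be monotone.

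The only lower bound we know for MMP is the strong NP-hardness inherited from scheduling (see Kawase *et al*., 2017), and it does not use the matroid. The classical special cases have efficient polynomial-time approximation schemes (EPTAS), which achieve ratio $1+\varepsilon$ in time $f(\varepsilon)n^{O(1)}$. This holds without constraints (Alon *et al*., 1998), for cardinality constraints (Chen *et al*., 2016), and for partition matroids with unit capacities (Grage *et al*., 2019). For fixed $m$, fully polynomial schemes (FPTAS) are known without constraints (Sahni, 1976) and when each subset takes one element from each of several classes (Li and Li, 2014).

In this paper we establish three limits on improving Eq.(1).

(1) In the oracle model, ratio $1+\varepsilon$ needs $m^{\Omega(1/\varepsilon)}$ queries, so neither kind of scheme extends to general matroids (Theorem 1). For nonnegative integer weights and $C^*\le T$, exact solution has query complexity $n^{\Theta(T)}$ (Theorems 1 and 2).

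(2) From an arbitrary starting partition, non-worsening exchanges of bounded size guarantee nothing better than the trivial ratio $m$ (Theorem 3). In contrast, exchanges of size $O(\log r\log\log r)$ make progress whenever the ratio exceeds 4 (Theorem 4).

(3) With unfavourable tie-breaking, the ratio of Algorithm A comes arbitrarily close to $m$, the limit of Eq.(1) as $r\to\infty$ (Theorem 5).

Theorem 1 uses the classical idea of hiding one base from the oracle (Jensen and Korte, 1982). The closest uses are by Bérczi and Schwarcz (2021), for packing common bases, and by Doron-Arad *et al*. (2023), who exclude an FPTAS for choosing one independent set under a budget. That problem does have an EPTAS. Our matroids are derived from spikes (see Oxley, 2011). The new point is that the other $m-1$ subsets force one subset to be a transversal of the spike with few elements of positive weight. The pointer tree behind Theorem 3 is a nondeterministic relative of the rotor walk (Priezzhev *et al*., 1996).

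In Section 2 we fix the notation and give the two main constructions. In Section 3 we estimate the number of queries. In Section 4 we estimate the worst ratios of exchange algorithms and of Algorithm A.

## PROBLEM DESCRIPTION AND CONSTRUCTIONS

We write $r(S)$ and $\sigma(S)$ for the rank and closure of $S$. Weights are nonnegative; Remark 4 deals with strictly positive weights. We allow empty subsets, which does not change $C^*$ when $m\le n$. A *query* asks whether a given set is independent.

A *$t$-exchange* replaces a feasible partition $(I_1,\dots,I_m)$ by a feasible partition $(I'_1,\dots,I'_m)$ with $|I_i\setminus I'_i|\le t$ for all $i$. Any number of subsets may take part. Each move of EXA is a 1-exchange.

The *exchange graph* of disjoint bases $B,B'$ has an arc $u\to v$ when $u$ lies in one base, and $v$ lies in the other base and in the circuit that $u$ forms with it. We use two standard facts (Schrijver, 2003, Corollary 39.12a and Theorem 39.13).

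(F1) For bases $I,I'$ there is a bijection $\varphi:I'\setminus I\to I\setminus I'$ such that $\varphi(e)$ lies in the circuit of $I+e$.

(F2) Exchanging the vertices of a chordless directed cycle of the exchange graph gives two bases.

**Example 1** Fix integers $m\ge2$ and $k,p\ge1$, and put

$$N=k+(m-1)p,\qquad T=k+p+1.$$

Let $G$ consist of $N$ triangles $\{b,x_j,y_j\}$ sharing the edge $b$, together with a pendant edge $a$. For $S\subseteq\{1,\dots,N\}$ let

$$Z_S=\{a\}\cup\{x_j:j\in S\}\cup\{y_j:j\notin S\}.$$

Let $\mathcal A$ be any family of $k$-subsets of $\{1,\dots,N\}$. Call $Z_S$ *deleted* if $|S|=k$ and $S\notin\mathcal A$.

**Remark 1** The forests of $G$ that have at most $N+1$ edges and are not deleted are the independent sets of a matroid of rank $N+1$.

**Proof** The forests with $N+1$ edges are the bases of a truncation of the graphic matroid. If $Z$ is deleted and $g\notin Z$, then $Z+g$ is a spanning tree. Hence $Z-f+g$ is a forest for every $f\in Z$. It is not deleted, because two deleted sets never differ by a single swap. In particular, every proper subset of $Z$ lies in a remaining base.

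Let $B,B'$ be remaining bases and $e\in B\setminus B'$. Some $f\in B'\setminus B$ makes $Z=B-e+f$ a forest. If $Z$ is deleted, then $Z\ne B'$, and we choose $g\in B'\setminus Z$. Then $g\notin B$, and $B-e+g=Z-f+g$ is a remaining base. So the base exchange axiom holds. □

Replace $b$ and each $y_j$ by $m-1$ parallel copies, and call the resulting matroid $M_{\mathcal A}$. Set

$$w(a)=p+1,\qquad w(b)=k+1,\qquad w(x_j)=1,\qquad w(y_j)=0.$$

Then $n=m(N+1)$ and $w(E)=mT$. The instance is always feasible: take $Z_\varnothing$, the set $\{b,x_1,\dots,x_N\}$, and $m-2$ copies of $\{b,y_1,\dots,y_N\}$. For $m=2$, $k=p=1$ and $\mathcal A=\varnothing$ we get the graphic matroid of $K_4$, the known obstacle to splitting two sets evenly (see Akrami *et al*., 2025).

**Example 2** Fix integers $K\ge2$ and $s\ge1$, and take the complete $K$-ary rooted tree of depth $s$. A *state* gives every internal node a pointer to one of its children. Let $\Omega$ be the set of states. Following the pointers of $\omega\in\Omega$ from the root gives a path $v_0(\omega),\dots,v_s(\omega)$.

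For $0\le j\le s$, a *step of order $j$* from $\omega$ redirects each of the pointers at $v_0(\omega),\dots,v_{j-1}(\omega)$ to some other child, and changes nothing else. Let $\Gamma_j(\omega)$ be the set of states reached in this way. Thus $\Gamma_0(\omega)=\{\omega\}$.

**Remark 2** Suppose a sequence of steps starts at $\omega$ with a step of order at least $j$, and ends at a state $\omega'$ with $v_j(\omega')=v_j(\omega)$. Then it has at least $2^j$ steps.

**Proof** We use induction on $j$, the case $j=0$ being clear. Let $j\ge1$ and $u=v_{j-1}(\omega)$. The first step changes the pointer at $u$, and at the end this pointer is restored. So a later step changes it too. That step has order at least $j$ and starts at a state with $v_{j-1}=u$.

Cut the sequence just before that step. Each part begins with a step of order at least $j-1$, and begins and ends with $v_{j-1}=u$. Hence each part has at least $2^{j-1}$ steps. □

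For $0\le j<s$, the *line* $\ell_j(\omega)$ is the set of the $K$ states that agree with $\omega$ except possibly at $v_j(\omega)$. These states share $v_0,\dots,v_j$, so for each $j$ the lines partition $\Omega$. The set $\Lambda$ of all lines has size $s|\Omega|/K$. For $\ell=\ell_j(\omega)$ put

$$\Gamma(\ell)=\Gamma_j(\omega)\cup\Gamma_{j+1}(\omega).\tag{2}$$

This union is disjoint. It does not depend on the choice of $\omega\in\ell$, since it leaves the pointer at $v_j(\omega)$ arbitrary.

Over any field, take a vector space with basis $B=\{x_\omega:\omega\in\Omega\}\cup\{a_\ell:\ell\in\Lambda\}$. Define

$$b_\ell=a_\ell+\sum_{\omega'\in\Gamma(\ell)}x_{\omega'},\qquad y_\omega=x_\omega-\sum_{j=0}^{s-1}(-1)^jb_{\ell_j(\omega)}.\tag{3}$$

By Eq.(2) the second sum telescopes, and

$$y_\omega=(-1)^s\sum_{\omega'\in\Gamma_s(\omega)}x_{\omega'}-\sum_{j=0}^{s-1}(-1)^ja_{\ell_j(\omega)}.\tag{4}$$

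Solving Eq.(3) for $x_\omega$ and $a_\ell$ gives

$$x_\omega=y_\omega+\sum_{j=0}^{s-1}(-1)^jb_{\ell_j(\omega)},\qquad a_\ell=b_\ell-\sum_{\omega'\in\Gamma(\ell)}\Big(y_{\omega'}+\sum_{j=0}^{s-1}(-1)^jb_{\ell_j(\omega')}\Big).\tag{5}$$

Hence $B'=\{y_\omega:\omega\in\Omega\}\cup\{b_\ell:\ell\in\Lambda\}$ is also a basis. Let $D$ be the exchange graph of $B,B'$. Its arcs lead from each vector to the vectors occurring in its expansion in the other basis.

**Remark 3** If $2^s>2t$, then no closed walk of $D$ with at most $2t$ arcs contains an arc of the form $y_\omega\to x_{\omega'}$.

**Proof** Let $H$ be the bipartite digraph on $\Omega\cup\Lambda$ with arcs $\omega\to\ell_j(\omega)$ for $0\le j<s$, and $\ell\to\omega'$ for $\omega'\in\Gamma(\ell)$. By Eq.(2), every path $\omega\to\ell\to\omega'$ in $H$ is a step.

By Eqs.(3)–(5), for every arc of $D$ there is a walk of length at most 2 in $H$ from the index of its tail to the index of its head. By Eq.(4), an arc $y_\omega\to x_{\omega'}$ gives a step of order $s$. A closed walk as in the statement would therefore give a closed sequence of at most $2t$ steps, one of which has order $s$. Starting at that step contradicts Remark 2. □

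## ESTIMATION OF THE NUMBER OF QUERIES

In this section we use Example 1. Call a feasible partition *perfect* if all its subsets have weight $T$. The weights are integers with total $mT$. So any other partition has a subset of weight at least $T+1$ and a subset of weight at most $T-1$.

**Lemma 1** $M_{\mathcal A}$ has a perfect partition if and only if $\mathcal A\ne\varnothing$. In every perfect partition, the subset containing $a$ is $Z_S$ for some $S\in\mathcal A$, up to parallel copies.

**Proof** Let $S\in\mathcal A$. Split the other $(m-1)p$ indices into sets $J_2,\dots,J_m$ of size $p$. Take $I_1=Z_S$ and

$$I_i=\{b\}\cup\{x_j:j\in J_i\}\cup\{y_j:j\notin J_i\},\qquad i=2,\dots,m.$$

These sets use each $x_j$ once and each $y_j$ exactly $m-1$ times. They are independent and have weight $T$.

Conversely, consider a perfect partition. The copies of $b$ lie in $m-1$ different subsets. None of these contains $a$, since $w(a)+w(b)=T+1$. Let $I$ be the remaining subset, so that $a\in I$.

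Let $L_j$ consist of $x_j$ and the $m-1$ copies of $y_j$. Since $\{b,x_j,y_j\}$ is a circuit, a subset containing $b$ has at most one element of $L_j$. Thus $I$ meets every $L_j$. As $|I|\le N+1$, we get $I=Z_S$ for some $S$. Now $w(I)=T$ gives $|S|=k$, and independence gives $S\in\mathcal A$. □

**Theorem 1** Let $m\ge2$, $k,p\ge1$ and $T=k+p+1$. Suppose a randomized algorithm returns, with probability at least $1/2$, a feasible partition with $F(P)\le\rho C^*$, where $\rho<1+1/T$. Then on instances with $m$ subsets and $n=m(k+(m-1)p+1)$ elements, its worst-case number of queries is at least

$$\frac12\binom{k+(m-1)p}{k}-1.\tag{6}$$

The same bound holds for maximizing the weight of the lightest subset within a factor $\rho>1-1/T$.

**Proof** Choose a $k$-subset $S$ uniformly at random and run the algorithm on $M_{\{S\}}$. For either objective, a successful run outputs a perfect partition, and by Lemma 1 this partition determines $S$.

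Let $q$ be the worst-case number of queries, and fix the random bits. Simulate the algorithm for at most $q$ queries with the answers of $M_\varnothing$. By Remark 1, the oracles of $M_\varnothing$ and $M_{\{S\}}$ differ only on copies of $Z_S$. Each query therefore distinguishes them for at most one $S$. For all other $S$, the run on $M_{\{S\}}$ equals the simulated run, whose output is successful for at most one $S$.

The success probability is thus at most $(q+1)/\binom Nk$, which gives Eq.(6). □

For $0<\varepsilon\le1/4$ take $k=p=\lfloor1/(2\varepsilon)\rfloor-1$. Then $T<1/\varepsilon$ and $\binom{mk}{k}\ge m^k$. So ratio $1+\varepsilon$ requires at least

$$\tfrac12\,m^{\lfloor1/(2\varepsilon)\rfloor-1}-1$$

queries on instances with $n\le m^2/(2\varepsilon)$. Letting $m$ grow excludes every bound $f(\varepsilon)n^{o(1/\varepsilon)}$, and hence an EPTAS. Taking $m=2$ excludes an FPTAS for two subsets.

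**Remark 4** Theorem 1 also holds for strictly positive weights. Moreover, there is a class of matroids encoded by graphs, with a polynomial-time independence test, on which MMP has no EPTAS unless FPT = W[1], and is strongly NP-hard for $m=2$.

**Proof** The inequalities on $\rho$ are strict. So a successful run must still return one of the partitions of Lemma 1 if each $y_j$ is given a sufficiently small positive weight.

For the second claim, let $\mathcal A$ be the family of $k$-cliques of a graph on $N>k$ vertices. Remark 1 gives a polynomial-time independence test. With $p=1$ and $m=N-k+1$, an EPTAS with $\varepsilon=1/(k+3)$ decides the W[1]-complete $k$-clique problem in time $f(k)N^{O(1)}$. With $m=2$ and $p=N-k$, Lemma 1 reduces the clique problem to MMP with weights at most $N+1$. □

The next theorem shows that the exponent has the right order for instances of this kind. It bounds queries only, not running time.

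**Theorem 2** Given an integer $T\ge1$ and a feasible instance with nonnegative integer weights and $C^*\le T$, an optimal partition can be found with $n^{O(T)}$ queries.

**Proof** Let $E_0$ be the set of elements of weight zero. By Edmonds' algorithm, find bases $B_1,\dots,B_m$ whose union contains $E_0$. Query every $r$-element set that has at most $2T$ elements outside some $B_j$. These $n^{O(T)}$ answers determine $r(S)$ whenever $|S\setminus B_j|\le2T$, because every independent subset of $S$ extends to a base inside $S\cup B_j$.

Let $(A_1,\dots,A_m)$ be a partition of $E\setminus E_0$ into independent sets of weight at most $T$. Then $|A_i|\le T$, so all such partitions are known from the answers. Apply the matroid union theorem (Schrijver, 2003, Chapter 42) to the contractions $M/A_i$. It says that the partition fails to extend to a feasible partition of $E$ exactly when some $W\subseteq E_0$ satisfies

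$$|W|>\sum_{i=1}^m\big(r(W\cup A_i)-|A_i|\big).\tag{7}$$

Such a set has $|W|>m(r(W)-T)$, so $|W\cap B_j|>r(W)-T$ for some $j$. Extend $W\cap B_j$ to a base $W_0$ of $W$. Then $|W_0\setminus B_j|<T$. The answers therefore show that $W_0$ spans each element of $W$, and they give each $r(W_0\cup A_i)=r(W\cup A_i)$.

Thus exhaustive search detects Eq.(7) without further queries. Choose a best extendable $(A_1,\dots,A_m)$ and complete it by the matroid union algorithm. □

For fixed $T\ge3$, the proof of Theorem 1 with $p=1$ gives the lower bound $\Omega(n^{(T-2)/2})$ for the same task.

## ESTIMATION OF THE WORST RATIO FOR EXCHANGE ALGORITHMS

We first use Example 2 to show that no bounded exchange size guarantees a ratio below $m$.

**Theorem 3** Let $m\ge2$, $t\ge1$ and $0<\delta<1$, and fix a field. There is an instance with positive weights and a matroid representable over this field, which has a feasible partition $P$ with the following properties.

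(a) $F(P)\ge(m-\delta)C^*$, and the lightest subset of $P$ weighs at most $\delta$ times the max-min optimum.

(b) Every $t-$exchange from $P$ either only permutes parallel elements of equal weight, or strictly increases the heaviest weight and strictly decreases the lightest weight.

**Proof** In Example 2 take $s=\lfloor\log_2t\rfloor+2$ and $K=\lceil2m^2(s+1)/\delta\rceil$, so that $2^s>2t$. Set

$$w(a_\ell)=1,\qquad w(y_\omega)=2,\qquad w(x_\omega)=K,\qquad w(b_\ell)=2K.$$

Then $w(B)\ge K|\Omega|$ and $w(B')=2(s+1)|\Omega|$. Hence $w(B')\le\delta w(B)/m^2$.

A *block* consists of $B$ and $m-1$ parallel copies of $B'$. Let $M$ be the direct sum of $m$ blocks. Since $n=mr$, every feasible partition consists of bases.

Give $B$ in the $i$th block to the $i$th subset, and a copy of $B'$ to each other subset. All subsets then have the same weight, so both optimal values equal $w(B)+(m-1)w(B')$.

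In $P$, let $I_1$ take $B$ in every block, and let each other subset take a copy of $B'$ in every block. The weights are $mw(B)$ and $mw(B')$. Thus $F(P)/C^*\ge m/(1+\delta/m)\ge m-\delta$, and $mw(B')\le\delta w(B)$. This proves (a).

Let $(I'_1,\dots,I'_m)$ arise from $P$ by a $t$-exchange. If $I'_1=I_1$, each other subset again has exactly one copy of each vector of $B'$ in each block. So only parallel copies have been permuted.

Suppose $I'_1\ne I_1$. Apply (F1) to each pair $I_i,I'_i$. The bijections combine into a permutation $\varphi$ of the moved elements, and $\varphi$ preserves blocks. If $e$ enters or leaves $I_1$, then $e\to\varphi(e)$ is an arc of $D$. If $e$ moves between two other subsets, then $\varphi(e)$ is a copy of the same vector of $B'$.

After consecutive copies are identified, each cycle of $\varphi$ meeting $I_1$ becomes a closed walk of $D$. This walk has at most $2t$ arcs, since $|I_1\setminus I'_1|\le t$. By Remark 3, for every $e$ entering $I_1$, the arc $e\to\varphi(e)$ has one of the types $y\to a$, $b\to a$ or $b\to x$. In each case $w(e)>w(\varphi(e))$.

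Therefore $w(I'_1)>w(I_1)$. The other subsets had equal weights and their total has fallen, so the lightest weight has fallen too. □

In particular, no sequence of non-worsening $t$-exchanges improves $P$. Also, let $S$ consist of all $x_\omega$ and $b_\ell$ in Example 2. Then $|B\cap S|=(K/s)|B'\cap S|$, but by (F1) and Remark 3 no exchange of at most $t$ elements from each base lowers $|B\cap S|$. So the exchanges of Akrami *et al*. (2025) cannot be bounded in size, however large the ratio between the two intersections.

For fixed $m$ and $\delta$, the rank in Theorem 3 is at most $\exp(t^{O(\log\log t)})$ as $t\to\infty$. The next theorem shows that a rank nearly exponential in $t$ is unavoidable once the ratio exceeds 4. We need two published results.

(G) If $B,B'$ are disjoint bases, $X\subseteq B$, $Y\subseteq B'$ and $|X|+|Y|>r$, then some nonempty subsets of $X$ and $Y$ can be exchanged to give two bases (Greene, 1974).

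(S) Suppose every fractional packing of directed cycles in a digraph, with unit vertex capacities, has value at most $\kappa$, where $\kappa\ge1$. Then $O(\kappa\log(16\kappa)\log\log(16\kappa))$ vertices meet all directed cycles (Seymour, 1995).

**Theorem 4** There is a constant $c$ with the following property. If $t\ge c\log(16r)\log\log(16r)$ and a feasible partition has $F(P)>4C^*$, then a $t$-exchange between a heaviest and a lightest subset makes both lighter than $F(P)$.

**Proof** Take the direct sum of $M$ with a free matroid of zero-weight elements, and truncate it to rank $r$. In this way we may assume that the heaviest and lightest subsets are disjoint bases $B$ and $B'$. Note that $w(B')\le C^*$.

Choose a minimal $X_0\subseteq B$ with $w(X_0)>2C^*$. Then $2w(B')<w(X_0)\le3C^*$. Since $w(S)=\int_0^\infty|\{e\in S:w(e)>\theta\}|\,d\theta$, there is $\theta\ge0$ for which

$$X=\{e\in X_0:w(e)>\theta\},\qquad A=\{e\in B':w(e)>\theta\}$$

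satisfy $|X|>2|A|$. Put $Y=B'\setminus A$.

Form a digraph on $X$, with loops allowed, that has an arc $x\to x'$ whenever the exchange graph has a path $x\to y\to x'$ with $y\in Y$. By (G) and (F1), every set of more than $|A|$ vertices contains a directed cycle. So more than $|X|/2$ vertices are needed to meet all cycles. If $g$ is the length of a shortest cycle, (S) applies with $\kappa=|X|/g$ and gives $g\le t$ for a suitable $c$.

Take a shortest directed cycle of the exchange graph within $X\cup Y$. It is chordless and has at most $t$ elements in each base. By (F2) we can exchange along it. This transfers a weight $\Delta$ from $B$ to $B'$ with $0<\Delta\le3C^*$. So $B$ becomes lighter, and the new weight of $B'$ is at most $4C^*$. □

We turn to Algorithm A itself, and first recall its rules. In a round of MEPA, let $U$ be the set of unassigned elements and $S_0=E$. For $h=1,2,\dots$, it selects a lightest subset $I$ with $|I\cap S_{h-1}|<r(S_{h-1})$ and sets $S_h=S_{h-1}\cap\sigma(I\cap S_{h-1})$, until $U\not\subseteq S_h$. A heaviest element of $U\setminus S_h$ enters the last selected subset. If this closes a circuit, a lightest element of the circuit outside $S_{h-1}$ passes to the previously selected subset, and so on.

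EXA stops at once if the heaviest element of the heaviest subset is no heavier than that of the lightest subset. Ties are left open in the algorithm, and Eq.(1) covers every way of breaking them.

**Theorem 5** For every $m\ge2$, the supremum of $C^{\rm A}/C^*$ over all instances and all ways of breaking ties is $m$. This holds already for binary matroids with two positive weights.

**Proof** Fix $q\ge1$ and work over $GF(2)$. For each $i=2,\dots,m$ take a block with basis vectors $a,x_1,\dots,x_q,f_1,\dots,f_q$, and put

$$b=a+x_1+\dots+x_q,\qquad y_j=f_j+a+x_1+\dots+x_{j-1}\quad(1\le j\le q).$$

The block has one copy of $a$ and of each $x_j$, $m-1$ copies of $b$ and of each $y_j$, and $m$ copies of each $f_j$. Writing $x,y,f$ for the three families, each of $\{a,x,f\}$, $\{b,x,y\}$ and $\{b,y,f\}$ is a base of the block.

Take the direct sum of these blocks and of $q+2$ extra parallel classes of size $m$. Give weight 1 to every $x_j$, to one copy of $b$ in each block, and to one element of each extra class. Give all other elements the same positive weight, with total less than 1. Ties can be broken so that MEPA runs in three phases.

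*Phase 1.* The subsets take the elements of weight 1 in turn. For $i\ge2$, the subset $I_i$ takes the $q+1$ such elements of block $i$. The subset $I_1$ takes the $q+2$ such elements of the extra classes.

*Phase 2.* The subsets $I_2,\dots,I_m$ stay lighter than $I_1$, so they are filled up to bases first. Each $I_i$ is completed to $\{b,x,y\}$ in block $i$, takes $\{b,y,f\}$ in the other blocks, and takes one element of each extra class. Then $I_1$ takes $a$ and $f$ in every block. One copy of each $f_j$ remains unassigned in each block.

*Phase 3.* We claim that each round moves the next $x_j$ of some block $i$ from $I_i$ to $I_1$, and replaces it by $f_j$. Suppose this has held so far. Only $I_1$ is not a base, so $S_1=\sigma(I_1)\supseteq U$.

In an unfinished block $i$ whose next index is $j$, the set $S_1$ has rank $q+j$. The subset $I_i$ meets it in only the $2j-1$ elements $f_1,\dots,f_{j-1},y_1,\dots,y_j$. Every subset other than $I_1,I_i$ meets it in the $q+j$ elements $f_1,\dots,f_q,y_1,\dots,y_j$. In finished blocks and extra classes, every subset contains a base.

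Hence the second selected subset is $I_i$ for some unfinished block $i$. The circuit of $f_j$ with $I_i$ is $\{f_j,y_j,b,x_j,\dots,x_q\}$. Its part outside $S_1$ is $\{b,x_j,\dots,x_q\}$, which is nonempty and consists of elements of weight 1. So $f_j\notin S_2$, and MEPA may insert $f_j$ and pass $x_j$ to $I_1$. This proves the claim.

At the end $w(I_1)>mq$. Every other subset still contains an element of weight 1, so EXA stops at once.

On the other hand, we can give $\{a,x,f\}$ in block $i$ to $I_i$ and $\{b,y,f\}$ to each other subset, and give every subset one element of each extra class. Placing all remaining elements of weight 1 in $I_1$ shows that $C^*\le q+m+2$. Thus $C^{\rm A}/C^*\ge mq/(q+m+2)$, which tends to $m$. □

## CONCLUSION

We have shown that a general matroid constraint, given by an oracle, rules out the efficient approximation schemes available for unconstrained and cardinality-constrained partitioning. We have also shown that, from a worst-case start, non-worsening exchanges of bounded size cannot guarantee a ratio below $m$. Both limitations extend to the max-min problem.

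Theorem 1 does not exclude an approximation scheme with running time $n^{O(1/\varepsilon)}$, and we do not decide whether one exists. Nor do we claim that MEPA can output the partition of Theorem 3. The worst ratio of MEPA followed by all improving $t$-exchanges is therefore left open.
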